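\documentclass[reqno,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bb}{\bar\beta}
\newcommand{\ubar}{\bar u}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Complexity of the control of the transmission rate]
{The complexity of near-optimal control of the transmission rate in compartmental epidemics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{49M25, 49L20, 68Q17, 92D30}
\keywords{Optimal Control, Compartmental Epidemics, Global Optimization, Metric Entropy, Computational Complexity}

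\begin{document}

\begin{abstract}
We study the cost of optimizing globally the transmission rates of an epidemic with one susceptible class and $n$ infected classes. New infections enter a single class, the transition matrix is triangular, all rates are at most one, and immunity may wane. The running cost is a Lipschitz function of time and of the infected classes, plus a separable convex Lipschitz function of the controls. Let $T$ be the horizon, and let $N$ bound $n$, $T$, $1/\ep$, the Lipschitz constants and the denominators of the data. In time $\exp\big(O(\sqrt{\min\{n,T\}}\,\log^4N)\big)$ we compute an admissible control which is as good, up to $\ep$, as every control that keeps a relative margin $\ep$ from the control bounds. For bounded horizons the margin can be removed and the time is quasi-polynomial. The proof shows that the reachable set has effective dimension at most $\sqrt{\min\{n,T\}}$, up to logarithmic factors. We then prove that the problem is NP-hard and that, under the Exponential Time Hypothesis, the square root cannot be replaced by a smaller power. This holds already for an SEIR model with a multi-stage latent period, a single control, linear costs and any fixed rational basic reproduction number $R_0\ge1$. It holds also for superlinear power costs of the control, if $R_0$ may grow polylogarithmically.
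\end{abstract}

\maketitle

\section{Introduction}

The optimal control of the transmission rate is well understood for the SIR model of Kermack and McKendrick \cite{KMK}. For several linear criteria the best policy is a single lockdown (\cite{KS,BD,BL}), so that only one or two switching times have to be found. Beyond such cases much less is known. The problem is not convex even when the cost is (\cite{CGLZ}), very different policies compete in numerical experiments (\cite{Cau}), and a latent stage can favour intermittent restrictions (\cite{She,BBCY}).

The models used in applications distinguish many stages of the infection. Freddi \cite{Fre} collected a large family of them in the system
\begin{equation}\label{sys}
\begin{cases}
\dot s=-s\,\beta(t)\cdot x+\rho r\\
\dot x=s\,(\beta(t)\cdot x)\,\e_1+Mx\\
\dot r=\sigma\cdot x-\rho r
\end{cases}
\qquad t\in[0,T],
\end{equation}
in which
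\begin{itemize}
\item $s$ and $r$ are the susceptible and recovered fractions, and $x\in\R^n$ lists the exposed and infected classes;
\item $M$ is lower triangular with nonnegative off-diagonal entries, $\sigma$ contains the recovery rates, and $\rho$ is the rate at which immunity is lost;
\item $\beta=\bb-u$, where $0\le u\le\ubar$ is a vector of controls, one for each class.
\end{itemize}
The time unit is such that all rates are at most one. The family contains the SIR, SIRS and SEIR models, their versions with chains of stages, and several models of COVID-19 and influenza.

Freddi proved that optimal controls exist, and that they are unique for short horizons and suitable superlinear costs. He computed examples by a local method, and observed that global optimality matters more than uniqueness (\cite[Remark 5.3]{Fre}). The general method that guarantees a global optimum is dynamic programming on a grid, whose cost is exponential in the dimension (see \cite{CT}). Hardness results are known for interventions on contact networks (see for instance \cite{ACY}), but \eqref{sys} describes a homogeneously mixing population. To our knowledge, neither a hardness result nor a global algorithm subexponential in $n$ was known for it.

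In this paper we give both, with matching exponents. Let $N$ bound $n$, $T$, the inverse accuracy $1/\ep$, the denominators of the data and the Lipschitz constants of the cost. The cost of the infections need not be convex, while that of the controls is separable and convex. We call $\ep$-solution an admissible control which is as good, up to $\ep$, as every measurable control $v$ with $\ep\ubar\le v\le(1-\ep)\ubar$. Theorem \ref{thA} computes an $\ep$-solution in time
$$
\exp\Big(O\big(\sqrt{\min\{n,T\}}\,\log^4N\big)\Big).
$$
If $\ubar_i<\bb_i<1$ for all infectious classes, the same time suffices to reach the true minimum up to $\ep$, with a control that exceeds its bounds by at most $\ep$. For bounded horizons no margin of either kind is needed (Corollary \ref{cor}).

Theorem \ref{thB} shows that computing an $\ep$-solution is NP-hard. It also shows that, under the Exponential Time Hypothesis, the square root cannot be replaced by a smaller power, even of $n+T$. The hard instances are SEIR models whose latent period is a mixture of Erlang laws. They have a single control and the cost $\int(x_n+Cu^q)\,dt$, for any fixed rational $q\ge1$. Their basic reproduction number is polylogarithmic in $n$, and for $q=1$ it can be any fixed rational number not smaller than one.

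The algorithm rests on two facts. First, once the force of infection $\beta\cdot x$ is prescribed, \eqref{sys} is linear and positive, so that it does not amplify relative errors. Second, the past influences the future only through a few moment sequences of the past incidence. Their logarithms are convex, and they can be described to high accuracy by about $\sqrt{\min\{n,T\}}$ numbers (Theorem \ref{thE}). Relative accuracy is needed because an exponentially small infected population can start a new wave.

Several tools are borrowed. The pruning of a dynamic program goes back to Ibarra and Kim \cite{IK}; see also \cite{Woe}. Our notion of solution is modelled on the weak optimization of \cite{GLS}. Square roots of a related origin appear in the entropy of convex functions \cite{Bro} and in the least variability of phase-type laws \cite{AS}. The hardness proof uses the principle behind cyclic lockdowns (\cite{BBCY}): those infected while society is open should become infectious while it is closed. It also uses Sidon sets, as done for circulant graphs in \cite{CGV}, and a routing network to keep the reduction short, as in \cite{PS}.

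\section{Estimates for the initial value problem}\label{s2}

We assume that $-1\le m_{ii}\le0$, $\sigma\in[0,1]^n$, $\rho\in[0,1]$, and that $\sum_i m_{il}+\sigma_l\le0$ for every $l$; the deficit is the death rate. The initial values are nonnegative with sum at most one, and $x_{01}>0$. For measurable $\beta$ with values in $[0,1]^n$, the solution of \eqref{sys} exists, is unique, and stays nonnegative with sum at most one (\cite[Theorem 2.1]{Fre}).

Inequalities between vectors, and factors $1+O(\cdot)$, are understood componentwise. We write $|\cdot|$ for the $\ell^1$ norm and $\one_S$ for the indicator vector of $S$. Implied constants are absolute, except in Section \ref{s6}, where they may depend on $q$.

Put $z=(x,r)\in\R^{n+1}$ and $y=(s,z)$. With the \emph{force of infection} $\lambda=\beta\cdot x\in[0,1]$ and the \emph{incidence} $j=\lambda s$, the system becomes
$$
\dot s=-\lambda s+\rho z_{n+1},\qquad \dot z=Az+\lambda s\,\e_1,\qquad
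A=\begin{pmatrix}M&0\\ \sigma^{\top}&-\rho\end{pmatrix}.
$$
The matrix $P=\mathrm{Id}+A$ is nonnegative, with column sums at most one. In particular $\dot y\ge-y$. Setting $\phi(a)=e^{aA}\e_1$, we have
\begin{equation}\label{duh}
z(t)=e^{tA}z_0+\int_0^t\phi(a)\,j(t-a)\,da .
\end{equation}

Let $\gamma_i=-A_{ii}\in[0,1]$. A \emph{path} of length $k$ is a sequence $i_0<\dots<i_k$ whose weight $\prod_{p=1}^kA_{i_pi_{p-1}}$ is positive. We have $0\le k\le n$, and the paths with a given length and origin have total weight at most one. Iterating the variation of constants formula gives
\begin{equation}\label{path}
(e^{aA})_{il}=\sum_{\text{paths from $l$ to $i$}}\ \prod_{p=1}^kA_{i_pi_{p-1}}\ a^k\int_{\Sigma_k}\exp\Big(-a\sum_{p=0}^k\vartheta_p\gamma_{i_p}\Big)d\vartheta,
\end{equation}
where the simplex $\Sigma_k=\{\vartheta\ge0,\ \sum_p\vartheta_p=1\}$ has mass $1/k!$. Hence every nonnegative combination $g$ of entries of $e^{aA}$ satisfies
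\begin{equation}\label{logd}
-g(a)\le g'(a)\le \frac na\,g(a).
\end{equation}

Fix a nonempty set $S_0\subset\{1,\dots,n\}$ of infectious classes, and put $F=\one_{S_0}\cdot x$. Fix also an integer $N$, larger than a suitable absolute constant, such that $n,T\le N$ and $x_{01}\ge1/(2N)$. The horizon $T$ is a positive integer. We set
$$
L=\log N,\qquad t_0=N^{-10},\qquad \Gamma=N^{15},\qquad h=N^{-40}.
$$
We say that $\beta$ is \emph{leaky} if, at all times, $N^{-3}\le\beta_i\le1$ for $i\in S_0$ and $\beta_i=0$ otherwise. In this case $N^{-3}sF\le j\le sF$.

\begin{lemma}\label{harn}
For leaky transmission rates the following hold.
\begin{enumerate}
\item Any two solutions agree at time $t_0$ up to a factor $1+O(N^{-9})$.
\item On $[t_0,T]$ we have $Pz+j\e_1\le\Gamma z$ and $\rho r\le\Gamma s$ almost everywhere.
\item For $t\ge t_0$ and $a_0\le1/\Gamma$ we have $\int_0^{a_0}\phi(a)j(t-a)\,da\le a_0\Gamma z(t)$.
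\end{enumerate}
\end{lemma}

\begin{proof}
For $t\le t_0$ the integral in \eqref{duh} is at most $et\,\phi(t)$, by \eqref{logd}, while $e^{tA}z_0\ge\phi(t)/(2N)$. Thus $z(t)=(1+O(N^{-9}))e^{tA}z_0$. Solving the linear equation for $s$, with $0\le\lambda\le1$, we obtain (1).

Let $c\in[0,1]^{n+1}$, $g=c\cdot\phi\le1$ and $0<b\le\min\{t,1\}$. Differentiate \eqref{duh}. Use \eqref{logd} for the first term and for $a\ge b$. For $a\le b$ use that $(e^ag)'\ge\max\{g',0\}$. This gives
\begin{equation}\label{key}
c\cdot\dot z(t)\le\frac nb\,c\cdot z(t)+e\,g(b)\sup_{[t-b,t]}j .
\end{equation}
Since $\dot y\ge-y$, the supremum is at most $e\min\{F(t),s(t)\}$. Take $b=t_0/4$, and $c=\one_{S_0}$ or $c=\e_{n+1}$. Together with $\dot s\le r$, this shows that on $[t_0/4,T]$
$$
|\dot F|\le O(N^{11})F,\qquad |\dot r+\dot s|\le O(N^{11})(r+s).
$$

From now on let $b=N^{-11}$. For $t\ge t_0/2$, both $\int_{t-b}^t\rho r$ and $\int_{t-b}^t\rho s$ are at most $e\,s(t)$. The function $r+s$ varies by a bounded factor on $[t-b,t]$. Therefore $\rho r(t)\le O(N^{11})s(t)$.

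It follows that, for $t\ge t_0$, the product $sF$ varies by a bounded factor on $[t-2b,t]$. On this interval $\sup j\le O(N^3)\inf j$. Keeping only $a\in[b,2b]$ in \eqref{duh} gives $z(t)\ge e^{-1}b\,\phi(b)\inf j$, and so
$$
\phi(b)\sup_{[t-b,t]}j\le O(N^{14})\,z(t).
$$
This implies (3), because $\phi(a)\le e\,\phi(b)$ for $a\le b$. Inserted in \eqref{key} with $c=\e_i$, it gives $Pz+j\e_1=\dot z+z\le\Gamma z$, which completes the proof of (2).
\end{proof}

Let $E=\mathrm{Id}+hA\ge0$. For $\lambda_0\in[0,1]$, the Euler step with prescribed force of infection is the positive linear map
$$
\Phi_{\lambda_0}(s,z)=\big((1-h\lambda_0)s+h\rho z_{n+1},\ Ez+h\lambda_0s\,\e_1\big).
$$

\begin{lemma}\label{euler}
Let $\beta$ be leaky and $t_0\le t\le T-h$. Then $y(\tau)=(1+O(h\Gamma))y(t)$ for $\tau\in[t,t+h]$. If the mean of $\lambda$ on this interval is $(1+O(h\Gamma))\lambda_0$, then
$$
y(t+h)=\big(1+O(h^2\Gamma^2)\big)\,\Phi_{\lambda_0}y(t).
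$$
\end{lemma}

\begin{proof}
The first claim follows from $-y\le\dot y\le\Gamma y$. Consider the terms $Pz$, $z$, $\lambda s\e_1$ of the equation $\dot z=Pz-z+\lambda s\e_1$, and the terms $\lambda s$, $\rho r$ of the equation for $s$. Each is nonnegative and at most $\Gamma$ times the component in whose equation it occurs. Its integral over the step is therefore $O(h\Gamma)$ times that component. This integral agrees with the corresponding term of the Euler step up to a factor $1+O(h\Gamma)$.
\end{proof}

\section{Optimal control}\label{s3}

Let $0\le\ubar\le\bb\le1$ and $S_0=\{i:\bb_i>0\}\neq\emptyset$. As in \cite{Fre}, every infectious class can be controlled to some extent, that is, $\ubar_i>0$ for $i\in S_0$. A measurable control is \emph{admissible} if $0\le u\le\ubar$. We minimize
$$
J(u)=\int_0^T\big(\nu(t,x)+\chi(u)\big)\,dt,\qquad \chi(u)=\sum_{i=1}^n\chi_i(u_i),
$$
subject to \eqref{sys} with $\beta=\bb-u$. The functions $\nu$ and $\chi_i$ are nonnegative and Lipschitz, and the $\chi_i$ are convex. The main example is $\chi_i(u_i)=C_iu_i^{q_i}$ with $q_i\ge1$. The minimum is attained (\cite[Theorem 3.1]{Fre}).

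An instance of the problem, together with an accuracy $\ep\in(0,1/2)$, has \emph{size at most $N$} if
\begin{itemize}
\item $n$, $T$ and $1/\ep$ are at most $N$;
\item $\ep$, $\rho$, the entries of $M,\sigma,\bb,\ubar$ and the initial values are rational numbers with denominators at most $N$;
\item $\nu$ and the $\chi_i$ are $N$-Lipschitz, and can be evaluated with error $1/k$ in time polynomial in $N$ and $k$.
\end{itemize}
Time means the number of bit operations of a deterministic algorithm.

\begin{definition}
An \emph{$\ep$-solution} is a piecewise constant admissible control $u$, with rational values and breakpoints, such that $J(u)\le J(v)+\ep$ for every measurable $v$ with $\ep\ubar\le v\le(1-\ep)\ubar$.
\end{definition}

\begin{remark}\label{sim}
Simulation is cheap. For a constant control the vector field is quadratic, and the solutions are analytic and bounded in complex time discs of a fixed radius. On the set of admissible states the field is $5$-Lipschitz in $\ell^1$, so errors grow at most by the factor $e^{5T}$. Taylor's method therefore computes $k$ digits of the state of a piecewise constant control in time polynomial in $N$, $k$ and the length of its description. Riemann sums give its cost with error $1/k$ in the same time.
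\end{remark}

\section{The size of the reachable set}\label{s4}

In this section we add two assumptions to those of Section \ref{s2}. The positive entries of $A$ are at least $1/N$, and all initial values are at least $2^{-8T}N^{-7}$. Then
\begin{equation}\label{low}
y(t)\ge e^{-O(T+L)}\qquad\text{on }[0,T].
\end{equation}

\subsection{A distance between states}
Let $S$ be one of the three sets $S_0$, $\{1,\dots,n\}$, $\{n+1\}$, and let $t\in h\Z\cap[t_0,T]$. The \emph{observables at time $t$} are $s$ and the linear forms
$$
\ell(z)=c\cdot E^mz,\qquad 0\le m\le (T-t)/h,\qquad c\in\{\one_S\}\cup\{\one_S+\e_i:i\in S\}.
$$
We say that such a form belongs to $S$. There are $N^{O(1)}$ observables. For positive states we define the pseudodistance
$$
d_t(y,y')=\max\big\{|\log\ell(y)-\log\ell(y')|:\ \ell\text{ is an observable at time }t\big\}.
$$
If $y'=(1+O(\delta))y$ with $\delta$ small, then $d_t(y,y')=O(\delta)$. Every observable at time $t+h$, composed with $\Phi_\lambda$, is a nonnegative combination of observables at time $t$. Hence
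\begin{equation}\label{nonexp}
d_{t+h}(\Phi_\lambda y,\Phi_\lambda y')\le d_t(y,y')\qquad\text{for all }\lambda\in[0,1].
\end{equation}
If $d_t(y,y')\le\delta\le1$, subtracting two observables gives $|z_i-z_i'|\le O(\delta)\,\one_S\cdot z$ for $i\in S$. Consequently, for every leaky vector $\beta$,
\begin{equation}\label{close}
|x-x'|\le O(N\delta),\qquad |\beta\cdot x-\beta\cdot x'|\le O(N^4\delta)\,\beta\cdot x .
\end{equation}

\subsection{Moment sequences}
The square root comes from the following lemma.

\begin{lemma}\label{mom}
Let $Q\ge1$, $b>0$ and $0<\eta\le1/2$. The probability measures on $[b,2b]$ can be divided into $\exp\big(O(\sqrt Q\log^2(Q/\eta))\big)$ classes so that, within a class, the moments of each order $k\le Q$ differ at most by the factor $e^\eta$.
\end{lemma}

\begin{proof}
We may assume that $b=1$ and that $Q$ is a power of $4$. The function $\varphi(k)=\log\int a^k\,d\mu(a)$ is convex on $\R$, with $\varphi(0)=0$ and $0\le\varphi'\le1$. Call an interval with centre $k$ and length $l$ \emph{bad} if
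$$
l\,\big(\varphi'(k+l)-\varphi'(k-l)\big)>1/5 .
$$
Split $[0,Q]$ into $\sqrt Q$ intervals of length $\sqrt Q$, and keep bisecting the bad ones. No interval of length $1/8$ is bad. For a given length $l$, the doubled intervals $(k-l,k+l)$ cover each point at most twice. The increments of $\varphi'$ over them sum to at most $2$, so at most $10\,l$ of the intervals are bad. Summing over $l$, there are at most $20\sqrt Q$ bisections. We end with at most $21\sqrt Q$ intervals, none of them bad.

Consider one of these. Let $X=l(\log a-\varphi'(k))$, where $a$ has the law $e^{-\varphi(k)}a^k\,d\mu$. Then $\E X=0$ and, for real $\zeta$,
$$
\log\E e^{\zeta X}=\varphi(k+l\zeta)-\varphi(k)-l\zeta\varphi'(k).
$$
By convexity this is at most $1/5$ at $\zeta=\pm1$. For complex $|\zeta|\le1$ we deduce
$$
|\E e^{\zeta X}-1|\le\E\big(e^{|X|}-1-|X|\big)\le\E\big(e^X+e^{-X}-2\big)\le2(e^{1/5}-1)<\tfrac12 .
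$$
Thus $\log\E e^{\zeta X}$ is holomorphic and bounded by $1$ in the unit disc. The Taylor coefficients of $\zeta\mapsto\varphi(k+l\zeta)$ are therefore bounded by $Q$ in orders $0$ and $1$, and by $1$ in higher orders.

The interval corresponds to $|\zeta|\le1/2$. On it, $\varphi$ is determined within $\eta/2$ by $O(\log(1/\eta))$ coefficients, each rounded within $\eta/8$. The endpoints of the interval and the rounded coefficients take $O(\log^2(Q/\eta))$ bits. We put two measures in the same class when they have the same partition and the same rounded coefficients.
\end{proof}

\subsection{The covering bound}

\begin{theorem}\label{thE}
Under the assumptions of this section, let $t\in h\Z\cap[t_0,T]$. The states reached at time $t$ with leaky transmission rates can be divided into
$$
\exp\Big(O\big(\sqrt{\min\{n,T\}}\,L^{4}\big)\Big)
$$
classes of $d_t$-diameter at most $h^2/2$.
\end{theorem}

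\begin{proof}
Put $\eta=h^3$, and extend $j$ by zero to negative times. For $\ell(z)=c\cdot E^mz$ let $g_\ell(a)=\ell(\phi(a))$. By \eqref{duh},
\begin{equation}\label{obs}
\ell(z(t))=\ell(e^{tA}z_0)+\int_0^tg_\ell(a)\,j(t-a)\,da .
\end{equation}
The first term does not depend on $\beta$. By Lemma \ref{harn}(3), the ages $a\le h^4$ contribute at most $\eta\,\ell(z(t))$. We cover $[h^4,t]$ by $O(L)$ consecutive intervals $[b,2b]$ with $h^4\le b<t$.

\smallskip
\emph{Claim.} For each such interval and each $S$ there is a positive function $W$ with the following property. For each $\ell$ belonging to $S$ there is a polynomial $p_\ell$, with nonnegative coefficients and degree at most $Q=O(\min\{n,T\}L)$, such that
$$
\int_b^{2b}|g_\ell(a)-W(a)p_\ell(a)|\,j(t-a)\,da\le\eta\,\ell(z(t))\qquad\text{for all leaky }\beta .
$$

We shall use the Poisson tail bound
\begin{equation}\label{poi}
e^{-a}\sum_{k>Q}\frac{a^k}{k!}\le2^{-Q}e^a\qquad(a\ge0).
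\end{equation}

\emph{The case $T\le n$.} We have $g_\ell(a)=e^{-a}\sum_k\ell(P^k\e_1)a^k/k!$, with $0\le\ell(P^k\e_1)\le2$. Moreover $\ell(z(t))\ge e^{-O(T+L)}$, by \eqref{low} and $E\ge(1-h)\mathrm{Id}$. Since $j\le1$ and only $a\le T$ matters, it suffices to take $W=e^{-a}$ and to truncate the series at a suitable $Q=O(T+L)$.

\emph{The case $n<T$.} Let $I_S$ be the set of indices that lie on a path from $1$ to $S$. If it is empty, then $g_\ell=0$. Otherwise let $\gamma_*=\gamma_{i_*}$ be the least $\gamma_i$ with $i\in I_S$, and put $B=(1-h\gamma_*)^m$.

Let $a'=h^4/2$. Since $E$ and $A$ commute,
$$
g_\ell(a)=c\cdot e^{a'A}\big(E^me^{(a-2a')A}\big)e^{a'A}\e_1 .
$$
By \eqref{path}, the positive entries of $e^{a'A}$ are at least $e^{-1}(a'/N)^n/n!=e^{-O(nL)}$. Keeping only the entry $(i_*,i_*)$ of the middle factor, we get
\begin{equation}\label{glow}
g_\ell(a)\ge e^{-O(nL)}Be^{-\gamma_*a}\qquad(a\ge h^4).
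\end{equation}

Only the indices $i\in I_S$ contribute to $g_\ell=\sum_i\ell(\e_i)\phi_i$. For such $i$, all paths from $1$ to $i$ and from $i$ to $S$ stay in $I_S$. Expanding $E^m$ according to the number $k$ of off-diagonal factors, and using $mh\le T$, we find
$$
\ell(\e_i)\le2\sum_{k\le\min\{n,m\}}\binom mk h^k(1-h\gamma_*)^{m-k}\le e^{O(nL)}B .
$$
Formula \eqref{path} now gives
$$
g_\ell(a)=Be^{-\gamma_*a}\int a^ke^{-\gamma a}\,d\pi(k,\gamma),
$$
where $\pi$ is a positive measure on $\{0,\dots,n\}\times[0,1]$ of mass at most $e^{O(nL)}$.

Let $a\in[b,2b]$, and let $Q_1$ be a large constant multiple of $nL$. By \eqref{glow}, discarding the part $\gamma>Q_1/b$ causes a relative error at most $e^{O(nL)-Q_1}\le\eta/2$. In the remaining part write
$$
e^{-\gamma a}=e^{-Q_1a/b}\,e^{(Q_1/b-\gamma)a},\qquad 0\le(Q_1/b-\gamma)a\le2Q_1 .
$$
The last exponential is a power series in $a$ with nonnegative coefficients. By \eqref{poi}, truncating it at a degree $O(Q_1)$ causes a relative error at most $\eta/2$. The claim follows with $W(a)=e^{-(\gamma_*+Q_1/b)a}$.

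\smallskip
For each interval and each $S$, consider the measure $W(a)j(t-a)\,da$ on $[b,2b]$. By \eqref{low} we have $e^{-O(N)}\le j\le1$ on $[0,T]$. As $\beta$ varies, the logarithm of the mass therefore ranges in an interval of length $O(N)$. We record this logarithm within $\eta$, together with the class of the normalized measure given by Lemma \ref{mom}. We also record $\log s(t)$ within $\eta$. The number of possible records is $\exp(O(L\cdot\sqrt Q\,L^2))$, which is within the stated bound.

Suppose that two solutions have the same record. Since $p_\ell$ has nonnegative coefficients, their integrals $\int_b^{2b}W(a)p_\ell(a)j(t-a)\,da$ agree up to a factor $1+O(\eta)$. By \eqref{obs} and the claim, all their observables agree up to a factor $1+O(L\eta)$. Their distance is thus at most $h^2/2$.
\end{proof}

\section{Computation of a global solution}\label{s5}

\begin{theorem}\label{thA}
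For an instance of size at most $N$, as defined in Section \ref{s3}, each of the following can be computed in time $\exp\big(O(\sqrt{\min\{n,T\}}\,\log^4N)\big)$:
\begin{enumerate}
\item an $\ep$-solution;
\item if $\ubar_i<\bb_i<1$ for all $i\in S_0$, a piecewise constant control with $-\ep\le u_i\le\ubar_i+\ep$ for $i\in S_0$, with $u_i=0$ otherwise, and with $J(u)\le\min J+\ep$.
\end{enumerate}
In (2) the minimum is over all admissible controls, and each $\chi_i$ is extended continuously by constants outside $[0,\ubar_i]$.
\end{theorem}

\begin{proof}
We may assume that $N$ is large. We first prove (1).

\emph{Positive initial values.} Let $\vartheta=2^{-8T}N^{-5}$, and replace each initial value $y_{0i}$ by $(1-\vartheta)y_{0i}+\vartheta/(n+2)$. The cost of every control changes by at most $2\vartheta NTe^{5T}\le2N^{-3}$. After this change, Sections \ref{s2} and \ref{s4} apply.

\emph{Candidate controls.} Let $\mathcal G$ be the set of vectors $u\in(h\Z)^n$ with
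\begin{equation}\label{grid}
0\le u_i\le\ubar_i-N^{-3}\quad(i\in S_0),\qquad u_i=0\quad(i\notin S_0).
\end{equation}
They give leaky rates. Given a state, choose integers $p_i$, for $i\in S_0$, with $|hp_i-x_i/F|\le h$. The \emph{key} of $u\in\mathcal G$ is the integer $\sum_{i\in S_0}p_iu_i/h$, which takes $N^{O(1)}$ values. If $u$ and $u'$ have the same key, then
\begin{equation}\label{samekey}
|(u-u')\cdot x|\le2nhF .
\end{equation}
For every key that occurs, select a vector with that key which minimizes $\chi$. Since $\chi$ is separable, the knapsack recursion over the coordinates finds all these vectors in time $N^{O(1)}$. We call them the \emph{candidates} of the state.

\emph{The algorithm.} For $t=t_0,t_0+h,\dots,T$ we build a list $\mathcal L_t$ of piecewise constant controls on $[0,t]$. We write $y^u$ for the solution with control $u$, and $J_t$ for the cost on $[0,t]$. The list $\mathcal L_{t_0}$ contains only $u=0$. To obtain $\mathcal L_{t+h}$:
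\begin{itemize}
\item extend each $u\in\mathcal L_t$ to $[t,t+h]$ by each candidate of $y^u(t)$;
\item scan the extensions in order of increasing $J_{t+h}$;
\item keep an extension if its final state has $d_{t+h}$-distance greater than $h^2$ from those already kept.
\end{itemize}
The output is a cheapest element of $\mathcal L_T$. Every discarded extension ends within distance $h^2$ of a kept one that is not more expensive.

\emph{Running time.} A list contains at most one element for each class of Theorem \ref{thE}. There are $N^{O(1)}$ steps and $N^{O(1)}$ candidates for each state. By Remark \ref{sim} and \eqref{low}, distances and costs can be evaluated with error $h^3$ in time $N^{O(1)}$. Such errors move the pruning threshold by at most $h^3$, and add $O(nh^3)$ per step to the cost estimate below. They affect none of our bounds, so we ignore them from now on. The stated running time follows.

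\emph{Correctness.} Let $\ep\ubar\le v\le(1-\ep)\ubar$. For $i\in S_0$ we then have $N^{-2}\le v_i\le\ubar_i-N^{-2}$, so $\bb-v$ is leaky. We show by induction that $\mathcal L_t$ contains a control $u$ with
\begin{equation}\label{ind}
d_t\big(y^u(t),y^v(t)\big)\le c_0(N^{-9}+th\Gamma^2),\qquad J_t(u)\le J_t(v)+c_1(1+t)N^{-3},
\end{equation}
where $c_0$ and $c_1$ are absolute constants, chosen in this order. As $h\Gamma^2=N^{-10}$, the first bound never exceeds $2c_0N^{-9}$. At $t=t_0$, both bounds follow from Lemma \ref{harn}(1) and the Lipschitz continuity of the cost.

Assume \eqref{ind} at time $t$. Let $\hat v$ be the mean of $v$ on $[t,t+h]$, and set
$$
\hat\beta=\bb-\hat v,\qquad \lambda_0=\hat\beta\cdot x^v(t),\qquad \zeta=\frac{\lambda_0}{\hat\beta\cdot x^u(t)} .
$$
At the state $y^u(t)$, the rates $\zeta\hat\beta$ produce exactly the force of infection $\lambda_0$. By \eqref{close}, $\zeta=1+O(c_0N^{-5})$. Rounding $\bb-\zeta\hat\beta$ to $(h\Z)^n$ therefore gives a vector $u'$ whose coordinates are within $O(c_0N^{-5})$ of those of $\hat v$. For large $N$ it belongs to $\mathcal G$.

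Extend $u$ by the candidate $u''$ that has the same key as $u'$. By Jensen's inequality,
\begin{equation}\label{jen}
\chi(u'')\le\chi(u')\le\frac1h\int_t^{t+h}\chi(v)\,d\tau+O(c_0N^{-3}).
\end{equation}
By \eqref{samekey} and leakiness, $(\bb-u'')\cdot x^u(t)=(1+O(N^4h))\lambda_0$. By the first part of Lemma \ref{euler}, both solutions have mean force of infection $(1+O(h\Gamma))\lambda_0$ on $[t,t+h]$. The second part of that lemma and \eqref{nonexp} show that their distance grows by at most $O(h^2\Gamma^2)$, with a constant independent of $c_0$.

During the step, $|x^u-x^v|=O(c_0N^{-8})$ by \eqref{close}. With \eqref{jen}, the difference of the costs grows by at most $O(c_0hN^{-3})$. Pruning adds at most $h^2$ to the distance and nothing to the cost. This proves \eqref{ind} at time $t+h$.

At $t=T$ we find that the output satisfies $J(u)\le J(v)+O(N^{-2})$, also for the original initial values. Since $\ep\ge1/N$, it is an $\ep$-solution.

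For (2), note that $\bb_i-\ubar_i\ge N^{-2}$ and $\bb_i\le1-1/N$ for $i\in S_0$. Replace the bounds in \eqref{grid} by $-N^{-3}\le u_i\le\ubar_i+N^{-3}$. The new grid and all admissible controls give leaky rates. For every admissible $v$, the vector $u'$ belongs to the new grid. The same induction therefore applies with $v$ optimal.
\end{proof}

\begin{corollary}\label{cor}
Let the integer $\kappa\ge1$ be a known bound for the Lipschitz constant of $J$ on the admissible controls, in the supremum norm. Then an admissible control with $J(u)\le\min J+\ep$ can be computed in time
$$
\exp\Big(O\big(\sqrt{\min\{n,T\}}\,\log^4(\kappa N)\big)\Big).
$$
One can always take $\log\kappa=O(T+\log N)$. In particular, for bounded $T$ the time is $\exp(O(\log^4N))$.
\end{corollary}

\begin{proof}
Let $\ep'=\ep/(1+\kappa)$. Every admissible control is uniformly within $\ep'$ of one with $\ep'\ubar\le v\le(1-\ep')\ubar$. An $\ep'$-solution therefore has cost at most $\min J+\ep$. By Gronwall's lemma, the Lipschitz constant is at most $NT(e^{5T}+n)$.
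\end{proof}

\begin{remark}
The margin is a real restriction when $\kappa$ is very large. For instance, over a long period a perfect isolation and a slightly imperfect one can leave very different seeds for a later wave. We do not know whether the factor $\kappa$ can be removed from Corollary \ref{cor}.
\end{remark}

\section{The case of an SEIR epidemic with a single control}\label{s6}

We call \emph{SEIR instance} an instance in which $\rho=0$ and $\bb=\ubar=\e_n$, and in which the latent classes $1,\dots,n-1$ lead without loss to the infectious class $n$. This class recovers at rate $1/R$, so that $R$ is the basic reproduction number. There is one control $u=u_n\in[0,1]$, and
$$
J(u)=\int_0^T\big(x_n+Cu^q\big)\,dt .
$$
The Exponential Time Hypothesis (ETH) states that, for some $c>0$, the satisfiability of 3-CNF formulas with $k$ clauses cannot be decided in time $O(2^{ck})$. This is equivalent to the usual formulation in terms of variables (\cite{IPZ}).

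\begin{theorem}\label{thB}
Fix a rational $q\ge1$. For SEIR instances of size at most $N$, consider the problem of computing an $\ep$-solution, and that of computing $\min J$ with error at most $\ep$.
\begin{enumerate}
\item Both problems are NP-hard, even with $N$ written in unary.
\item Under ETH, neither can be solved in time $\exp\big((n+T)^{a}\log^{O(1)}N\big)$ with $a<1/2$.
\end{enumerate}
Both statements remain true under the restriction $R\le\log^{O(1)}n$. If $q=1$, they remain true when $R$ is any fixed rational number with $R\ge1$.
\end{theorem}

The proof has a combinatorial part and an analytic part. Throughout, $k$ is large.

\subsection{Sets with forbidden distances}
For $V,D\subset\{1,\dots,m\}$, let $\alpha(V,D)$ be the largest size of a subset of $V$ in which no two elements differ by a member of $D$.

\begin{lemma}\label{dist}
From a 3-CNF formula with $k$ clauses one can compute, in polynomial time, integers $m,H,\alpha_0$ and sets $V,D\subset\{1,\dots,m\}$ such that
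$$
k\le m\le k\log^{O(1)}k,\qquad \log k\le H\le\log^{O(1)}k,\qquad 1\in D,\qquad \#D\le H,
$$
and with the following property. If the formula is satisfiable, then $\alpha(V,D)\ge\alpha_0$. Otherwise $\alpha(V,D)\le\alpha_0-m/H$.
\end{lemma}

\begin{proof}
We use three known facts.

(a) There are constants $\Delta,\gamma>0$ and a polynomial time map from formulas to pairs $(G,\alpha_1)$, where $G$ is a graph of maximum degree at most $\Delta$ with $m_1\le k\log^{O(1)}k$ vertices. The independence number of $G$ is at least $\alpha_1$ if the formula is satisfiable, and at most $\alpha_1-\gamma m_1$ otherwise. This is the PCP theorem with quasi-linear length \cite{BS,Din}, followed by the linear size reductions of \cite{PY}.

(b) Every permutation of $\{0,\dots,2^b-1\}$ can be factored in polynomial time as $\pi_{2b-1}\circ\dots\circ\pi_1$, where $\pi_l$ is a permutation with $\pi_l(p)-p\in\{0,\pm2^{|b-l|}\}$ for all $p$. This is the Bene\v s network (\cite{Ben,Wak}).

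(c) Subdividing an edge by two new vertices increases the independence number by exactly one (\cite{Pol}).

Taking disjoint copies of $G$ and adding isolated vertices, we may assume that its vertices are $0,\dots,2^b-1$, with $2^b\ge k$. Orient the edges and split them greedily into at most $2\Delta$ matchings. Extend each matching to a permutation sending tails to heads, and factor it as in (b). An edge $(p,p')$ of the $i$-th matching yields positions $p_0=p$ and $p_l=\pi_l(p_{l-1})$, with $p_{2b-1}=p'$. Put $p_{2b}=p'$.

Subdivide this edge by $2b$ vertices. The vertex number $l=0,\dots,2b-1$ receives the \emph{position} $p_l$ and the \emph{type} $(i,l,p_{l+1}-p_l)$. An original vertex $p$ has position $p$ and type $*$. By (c), the independence number increases by $b$ for each edge.

A new vertex is determined by $i$, $l$ and its position. Hence two vertices are adjacent exactly in the following cases:
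\begin{itemize}
\item their types are $(i,l,d)$ and $(i,l+1,d')$, and the second position minus the first is $d$;
\item one has type $*$, the other has $l\in\{0,2b-1\}$, and their positions are equal.
\end{itemize}
Adjacency thus depends only on the two types and on the difference of the positions. Adjacent vertices have different types.

Number the types $\tau=1,\dots,\Theta$, where $\Theta=O(b)$. Give the vertex with position $p$ and type $\tau$ the label
$$
2\,(6\Theta^3p+2\Theta\tau^2+\tau).
$$
The difference of two labels determines $p-p'$, $\tau^2-\tau'^2$ and $\tau-\tau'$. If $\tau\ne\tau'$, it therefore determines both types. Let $V$ be the set of labels. Let $D$ consist of the distances between labels of adjacent vertices, together with $1$, which is not a difference of labels. Then two vertices are adjacent if and only if their labels differ by a member of $D$. The labels are at most $m=12\Theta^32^b$, and $\#D\le\Theta^2+1$. The gap in (a) is still at least a constant times $2^b$, so a suitable $H$ of order $b^3$ has the required properties.
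\end{proof}

\subsection{Proof of Theorem \ref{thB}}
Take $m,H,V,D,\alpha_0$ from Lemma \ref{dist}, and let $\alpha=\alpha(V,D)$. For large $k$, the number $H$ is large and $m\ge H^{12}$. For subsets of $\R$, we write $|\cdot|$ for Lebesgue measure.

\smallskip
\textbf{The instance.} Set
\begin{gather*}
\delta=H^{-2},\qquad \omega=H^{-50},\qquad \ep=H^{-100},\\
w=mH^{60},\qquad T=(2m+3)w,\qquad n=2T+2,\qquad C=H^{-60}/n .
\end{gather*}
We treat two choices of $R$ and of an auxiliary number $\theta$ together:
\begin{itemize}
\item[(I)] $q\ge1$, $R=H^{10}$ and $\theta=1-\delta$;
\item[(II)] $q=1$, $R\ge1$ is fixed and $\theta=H^{-10}$.
\end{itemize}
In both cases $1\le R\le H^{10}$, $H^{-10}\le\theta\le1-\delta$ and $\theta/R\le H^{-10}$. Define $f_0$ by
$$
Rf_0=(1-\theta)C .
$$
The \emph{slot} of $i\in V$ is the interval $[iw,(i+1)w)$, and its \emph{core} is $[(i+\delta)w,(i+1-\delta)w]$.

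Each of the classes $2,\dots,n-1$ feeds the next one at rate $1$. For each $d\in D$, class $1$ feeds class $n+1-dw$ at rate $1/\#D$. The latent period is thus the uniform mixture of the Erlang laws with $dw$ stages of rate one, $d\in D$.

For $0\le p<2T$, class $n-1-p$ has initial value $\xi_p$. Here $\xi_p=f_0/R$ if $p$ lies in a slot, and $\xi_p=H^4f_0/R$ otherwise. We put $\xi_p=0$ for $p\ge2T$. Finally, $x_{01}=\omega f_0$, $x_{0n}=r_0=0$ and $s_0=1-\sum_ix_{0i}\ge1-H^{-56}$. The instance is computed in polynomial time. It has size $k^{O(1)}$, and
\begin{equation}\label{size}
n+T\le k^2\log^{O(1)}k .
\end{equation}

\smallskip
\textbf{The renewal equation.} Let $Y$ be an exponential variable of mean $R$. Let $\pi_d$ be the density of the sum of $Y$ and an independent Erlang variable with $dw$ stages. With $\beta=1-u$, formula \eqref{duh} gives
$$
j=s\beta x_n,\qquad x_n=f+g*j,\qquad g=\frac R{\#D}\sum_{d\in D}\pi_d\le1,
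$$
where $f(t)=x_{01}g(t)+R\,\E\big[\xi_{\Pi(t-Y)};\,Y\le t\big]$ and $\Pi$ is an independent Poisson process of rate one. Write $G(a)=\int_0^ag\le R$. Comparing with the permanent lockdown $u\equiv1$, for which $j=0$, we have
\begin{equation}\label{gain}
J(1)-J(u)=\int_0^T\big[C(1-u^q)-G(T-t)\,j(t)\big]\,dt .
\end{equation}

Since $(T+R^2)/(\delta w)^2=O(H^{-56})$, Chebyshev's inequality has two consequences. First, $\pi_d$ gives mass at most $\omega$ to the set $\{|a-dw|\ge\delta w\}$. As $1\in D$, it follows that
\begin{equation}\label{G}
G(2w)\ge R/(2H),\qquad G((m+1)w)\ge(1-\omega)R .
\end{equation}
Second, for $t\in[w,T]$ the event $\{Y\le t,\ |\Pi(t-Y)-t|<\delta w\}$ has probability at least $1-\omega$. Call $t\in[w,T]$ \emph{far} if it has distance at least $\delta w$ from all slots. Then
\begin{equation}\label{f}
\begin{aligned}
&f\le2H^4f_0\ \text{ on }[0,T], &&f\le(1+H^{-45})f_0\ \text{ on the cores},\\
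&f\ge(1-\omega)f_0\ \text{ on }[w,T],\quad &&f\ge H^4f_0/2\ \text{ at far points}.
\end{aligned}
\end{equation}

We also need a lower bound for $\pi_d$. Let $l=\sqrt{dw}\ge R$, and let $c$ denote positive absolute constants. By Stirling's formula, the Erlang density is at least $c/l$ within distance $2l$ of $dw$. Since $Y\le l$ with probability at least $1/2$, we get $\pi_d\ge c/l$ within distance $l$ of $dw$. Cover $[0,T]$ by at most $2T/l$ consecutive intervals of length $l$, and keep only the pairs of points in the same interval. The Cauchy--Schwarz inequality gives, for measurable $X\subset[0,T]$,
\begin{equation}\label{cs}
\int_X\int_X\pi_d(dw+t-\tau)\,dt\,d\tau\ge c\,|X|^2/T .
\end{equation}

\smallskip
\textbf{A good control.} Let $U\subset V$ have $\alpha$ elements and no difference in $D$. Let $K$ be the union of their cores, so that $|K|=(1-2\delta)\alpha w$. Take $v=\ep$ on $K$ and $v=1-\ep$ elsewhere, and let $j^*=\sup j$.

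Outside $K$ we have $j\le\ep(2H^4f_0+Rj^*)$. For $t,\tau\in K$ and $d\in D$ we have $|t-\tau-dw|\ge\delta w$. Hence on $K$
$$
j\le(1+H^{-45})f_0+R\omega j^*+R\ep(2H^4f_0+Rj^*).
$$
It follows that $j^*\le(1+O(H^{-40}))f_0$, and that $j\le O(H^{-40})f_0$ outside $K$. By \eqref{gain},
\begin{equation}\label{yes}
J(1)-J(v)\ge(C-Rf_0)|K|-O(H^{-40}CT)\ge\theta C\big(\alpha w-O(\delta T)\big).
\end{equation}

\smallskip
\textbf{No control does much better.} We prove that every admissible $u$ satisfies
\begin{equation}\label{no}
J(1)-J(u)\le\theta C\big(\alpha w+O(\delta T)\big).
\end{equation}
We may assume that $J(u)\le J(1)$. Then \eqref{gain} and \eqref{G} give $\int_0^{T-2w}j\le2HCT\le H^{-59}$. Thus $s\ge1-\omega$ on $[0,T-2w]$.

Let $\Omega$ be the set of points of the slots at which $\beta>\delta$. The times outside $[w,T-2w]$ contribute at most $3wC=O(\delta\theta CT)$ to \eqref{gain}. Splitting $j=s\beta f+s\beta\,(g*j)$, we obtain
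\begin{equation}\label{split}
J(1)-J(u)\le O(\delta\theta CT)+\int_w^{T-2w}\Psi\,dt-\int_\Omega G(T-t)\,s\beta\,(g*j)\,dt,
\end{equation}
where $\Psi=C\big(1-(1-\beta)^q\big)-(1-\omega)G(T-t)f\beta$.

At far points, \eqref{G} and \eqref{f} give $(1-\omega)G(T-t)f\ge HC/8\ge qC$, so that $\Psi\le0$. At the other points $T-t\ge(m+1)w$, and therefore
$$
\Psi\le C\big(1-(1-\beta)^q-(1-\theta)\beta+3\omega\big).
$$
This is at most $C(\min\{1,q\beta\}+3\omega)$ in case (I), and equals $C(\theta\beta+3\omega)$ in case (II). In both cases it is at most $\theta C(1+O(\delta))$, and it is at most $O(\delta)\theta C$ where $\beta\le\delta$. The points that are neither far nor in a slot have measure at most $2\delta T$. Hence
\begin{equation}\label{psi}
\int_w^{T-2w}\Psi\,dt\le\theta C\big(|\Omega|+O(\delta T)\big).
\end{equation}

Let $X_d=\Omega\cap(\Omega-dw)$. No two points of $\Omega\setminus\bigcup_dX_d$ differ by a number $dw$ with $d\in D$. For each $\tau\in[0,w)$, this set therefore contains at most $\alpha$ points of $\tau+w\Z$. Integrating in $\tau$, we get
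\begin{equation}\label{om}
|\Omega|\le\alpha w+\sum_{d\in D}|X_d| .
\end{equation}

On $\Omega$ we have $G(T-t)\ge R/2$, $s\beta\ge\delta/2$ and $j\ge\delta f_0/2$. Recall that $Rf_0\ge\delta C$. By \eqref{cs}, the last integral in \eqref{split} is at least
$$
\frac{R^2\delta^2f_0}{8H}\sum_{d\in D}\int_\Omega\int_\Omega\pi_d(t-\tau)\,dt\,d\tau\ge\frac{cRC}{H^7T}\sum_{d\in D}|X_d|^2 .
$$
For each $d$, maximizing a quadratic polynomial gives
$$
\theta C|X_d|-\frac{cRC}{H^7T}|X_d|^2\le O\Big(\frac{\theta^2CH^7T}{R}\Big)\le O(H^{-3})\,\theta CT .
$$
There are at most $H$ values of $d$. Thus \eqref{no} follows from \eqref{split}, \eqref{psi} and \eqref{om}.

\smallskip
\textbf{Conclusion.} The control in \eqref{yes} satisfies $\ep\le v\le1-\ep$, and $\ep\le\delta\theta CT$. By \eqref{yes} and \eqref{no}, both $\min J$ and the cost of any $\ep$-solution are equal to
$$
J(1)-\theta Cw\big(\alpha+O(m/H^2)\big).
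$$
By Remark \ref{sim}, $J(1)$ and the cost of a given piecewise constant control can be computed with error $\ep$ in polynomial time. A solution of either problem therefore determines $\alpha$ with error $O(m/H^2)<m/(2H)$. By Lemma \ref{dist}, this decides the satisfiability of the formula, which proves (1). By \eqref{size}, an algorithm as in (2) would decide it in time $\exp(k^{2a}\log^{O(1)}k)=2^{o(k)}$, contradicting ETH. \qed

\begin{remark}
For $q=1$ the cost is the one for which the optimal SIR policy is a single lockdown (\cite{KS}). The only feature added to the model is the latent period, with its initial occupants. Unless $\mathrm{P}=\mathrm{NP}$, no extension of the SIR theory to all the systems \eqref{sys} can produce near-optimal policies in polynomial time. For $q=2$ the theorem shows that strict convexity of the control cost does not remove the obstruction.
\end{remark}

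\section{Conclusions and perspectives}

For the models \eqref{sys} with data of size at most $N$, an $\ep$-solution can be computed in a time whose logarithm is $\sqrt{\min\{n,T\}}$, up to powers of $\log N$. Under ETH no smaller power is possible. The covering bound of Theorem \ref{thE} does not depend on any complexity hypothesis, and the hard instances explain its form. A chain of $n$ stages delays its input by $n$ and blurs it by $\sqrt n$, so it can remember about $\sqrt n$ past decisions.

The algorithm is a theoretical one. We have not optimized the constants or the logarithmic factors, and its advantage over a grid is only asymptotic. Its pruning rule does not use the covering bound, and could be tested with coarse tolerances.

Three questions remain. The first is whether Corollary \ref{cor} holds without the factor $\kappa$. The second is whether quadratic control costs are hard for a fixed reproduction number. The third concerns the latent period, whose law has several modes in our hard instances. We do not know the complexity of the problem when the generation time has a log-concave density.

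\end{document}
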